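\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Optimal Rates for the Interpretable Part of a Linear-plus-Tree Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A predictor can be made partly interpretable by adding a linear function to a tree ensemble on the same inputs. Trees can imitate a line, so it is unclear how accurately the linear coefficients can be learned. We determine the minimax error up to constants, for uniform inputs in any dimension. If the ensemble has $K$ thresholds on a variable, the error for that variable's coefficient is $K^{3/2}/\sqrt{n\log K}$. If it consists of $r$ trees, each with thresholds at least $1/K$ apart, the error is $K^{(3r+1)/(2r+1)}/\sqrt n$. Every additional tree thus changes the exponent, from $4/3$ for one tree towards $3/2$. Both rates are faster than the one implied by separability. The main lower bound rests on a finitely dependent random signal that rises at a constant rate between jumps, yet has the same first $2r$ moments as its negative.
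\end{abstract}

\textit{keywords}: Double penalty model; Minimax rate; Moment matching; Separability; Tree ensemble.

\section{Introduction}

The double penalty model of Wang and Zhou (2019) writes a regression function as an interpretable part plus a black box. Their theory identifies the two parts when the function classes are separable, that is, when the correlation between their members is bounded away from one. Their data analyses pair a linear model with boosted trees. This pair lies at the edge of the theory. A tree is flat between its splits, so the slope is identifiable, but a fine staircase is almost a line, so separability is lost as the trees grow.

We ask how accurately any method can recover a linear coefficient in this model, and which features of the ensemble decide the answer. We give matching upper and lower bounds with and without a minimum leaf width. Under a minimum width, passing from one tree to two only doubles the number of available splits, but it raises the optimal error by a power of that number. Proofs are in the Appendix.

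\section{A linear-plus-tree model and local slope statistics}

We observe $(x_i,y_i)$, $i=1,\dots,n$, where
\[
y_i=h(x_i)+\epsilon_i,\qquad h(x)=x^T\beta+g(x),\qquad \|h\|_\infty\le1.
\]
The $x_i$ are uniform on $[0,1]^p$, the $\epsilon_i$ are standard normal, and all are independent. The function $g$ is a finite sum of regression trees with axis-parallel splits and constant leaves. The target is $\beta_1$, the coefficient of the first coordinate $x^{(1)}$. By a \emph{threshold} we mean a value at which this coordinate is split. We consider two classes:
\begin{itemize}
\item $\G_K$ contains the ensembles with at most $K$ distinct thresholds in total.
\item $\G_{K,r}$ contains the sums of $r$ trees such that the thresholds of each tree cut $[0,1]$ into intervals of length at least $1/K$.
\end{itemize}
For $p=1$, the second condition is a minimum leaf width. Splits on the other coordinates are unrestricted. Let $R_n(\G)$ be the infimum of those $\delta$ for which some estimator, possibly randomized, satisfies $P(|\hat\beta_1-\beta_1|\le\delta)\ge3/4$ whenever $g\in\G$ and $\|h\|_\infty\le1$. We write $a\asymp b$ when $a/b$ lies between two positive constants. No constant depends on $n$, $K$ or $p$.

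Two benchmarks are available when $p=1$. With $K$ known, equally spaced thresholds, least squares has error of order $K/\sqrt n$. With unknown thresholds one can use separability. The $L_2$ distance from $x$ to $\G_K$ is $1/\{\sqrt{12}(K+1)\}$, so the separability constant between centered linear functions and $\G_K$ satisfies $\theta_1^2=1-(K+1)^{-2}$. For any fit $\hat h=\hat\beta_1x+\hat g$ with $\hat g\in\G_K$, it follows that
\[
|\hat\beta_1-\beta_1|\le\sqrt{12}\,(2K+1)\|\hat h-h\|_{L_2}.
\]
The worst-case prediction error is at least of order $\sqrt{K/n}$, so this argument gives at best $K^{3/2}/\sqrt n$.

Related models have received methodological attention. Pein (2021) fits a step function plus a smooth function, Grantham et al.\ (2026) consider a common trend with level shifts, and Goulet Coulombe (2026) mixes linear and tree updates in boosting. When the flexible part is made orthogonal to the parametric part, root-$n$ estimation is possible (Tuo, 2019), but the target is then a projection of $h$. We know of no earlier minimax rate for the slope in the presence of a growing number of unknown jumps.

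Both of our estimators are built from short intervals of the first coordinate. Put $n'=n/20$ and retain the first $n_0$ observations, where $n_0$ is Poisson with mean $n'$. The event $n_0>n$ has probability at most $1/20$. We count it as a failure and otherwise argue as if the sample were unlimited. For an interval $I$ with length $w$ and midpoint $c_I$, define
\[
a_i=\Big(\frac6{n'w^3}\Big)^{1/2}(x_i^{(1)}-c_I)y_i,\qquad
Z_I=\sum_i a_i,\qquad E_I(u)=\prod_i(1+\ii ua_i),
\]
where $i$ runs over the retained observations with $x_i^{(1)}\in I$. The product is a Poisson estimator of an exponential; see Beskos et al.\ (2006). Call $I$ \emph{clean} if its interior contains no threshold, and put
\begin{equation}\label{mu}
\mu^*=\beta_1(n'w^3/24)^{1/2}.
\end{equation}

\begin{lemma}\label{local}
Statistics from disjoint intervals are independent. With $\mu_I=\E Z_I$,
\[
\operatorname{Var}Z_I\le1,\qquad \E E_I(u)=e^{\ii u\mu_I},\qquad \E|E_I(u)|^2\le e^{u^2}.
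\]
If $I$ is clean, then $\mu_I=\mu^*$.
\end{lemma}

Lemma \ref{local}, and hence both upper bounds below, holds for any noise with mean zero and variance at most one.

\section{Trees with unrestricted thresholds}

We begin with the class in which only the number of thresholds is limited.

\begin{theorem}\label{free}
For $2\le K\le\sqrt n$, with absolute constants,
\[
R_n(\G_K)\asymp\frac{K^{3/2}}{\sqrt{n\log K}}.
\]
\end{theorem}

Ignorance of the thresholds therefore costs a factor $\sqrt{K/\log K}$. For the upper bound we take $10K$ intervals, most of which are clean. Estimating their common mean resembles the Gaussian mean-shift problem, for which Kotekal and Gao (2024) obtained the sharp inverse square root logarithmic rate, building on the Fourier methods of Cai and Jin (2010). Our estimator adapts that idea. Their lower bound does not transfer directly, because a jump must look like a slope to an observer of all the data in an interval, and not only of $Z_I$. We combine their device of matching Fourier transforms with compound Poisson priors.

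\section{Trees with a minimum leaf width}

When the thresholds of each tree are kept apart, the logarithmic gain becomes polynomial. This is our main result.

\begin{theorem}\label{main}
Fix $r\ge1$. For $2\le K\le n$, with constants depending only on $r$,
\[
R_n(\G_{K,r})\asymp\frac{K^{(3r+1)/(2r+1)}}{\sqrt n}
=\frac{K^{3/2}}{\sqrt n}\,K^{-1/(4r+2)}.
\]
\end{theorem}

The exponents for one, two and three trees are $4/3$, $7/5$ and $10/7$. The exponent $1/(4r+2)$ also occurs in estimating a mixture with $r+1$ components (Heinrich and Kahn, 2018; Wu and Yang, 2020), where $2r+1$ moments are likewise needed. The nuisance parameter here is not a finite mixture, since the jumps have arbitrary sizes and unknown positions.

\subsection{An estimation algorithm}

Among $2r+1$ consecutive intervals of total length $1/K$, at least $r+1$ are clean. The polynomial with roots $e^{\ii\omega\mu_I}$ therefore has a zero of order at least $r+1$ at $e^{\ii\omega\mu^*}$. This zero survives averaging over groups of intervals, wherever the other roots lie.

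\begin{quote}
\textbf{Algorithm 1 (multiple root estimator).}
\begin{enumerate}
\item Put $d=2r+1$, $w=1/(dK)$ and $\omega=(10d)^{-1/2}$. Cut $[0,1]$ into $K$ groups, each made of $d$ consecutive intervals $I_{b1},\dots,I_{bd}$ of length $w$.
\item Let $\tilde\mu$ be the median of the $Z_I$ in the first group.
\item Form $\hat Q(v)=K^{-1}\sum_{b=1}^K\prod_{j=1}^d\{v-E_{I_{bj}}(\omega)\}$.
\item Let $\hat\mu$ minimize $\max_{0\le k\le r}|\hat Q^{(k)}(e^{\ii\omega\mu})|$ over $|\mu-\tilde\mu|\le1/\omega$.
\item Return $\hat\beta_1=\hat\mu\,(n'w^3/24)^{-1/2}$.
\end{enumerate}
\end{quote}

The algorithm attains the rate in Theorem \ref{main} without locating any threshold.

\subsection{Optimality of Algorithm 1}

The lower bound compares a random signal with its negative. The following lemma supplies the signal.

\begin{lemma}\label{process}
For each $r\ge1$ there are constants $s,C>0$, an integer $\rho\ge1$, and a right-continuous random function $X$ on $\mathbb R$ such that:
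\begin{enumerate}
\item[(i)] $X(t)-st$ is a step function with at most $r$ jumps in each $[b,b+2)$, $b\in\mathbb Z$;
\item[(ii)] $|X|\le C$;
\item[(iii)] on $[b\rho,(b+1)\rho)$, $X$ is a function of $(\xi_b,\xi_{b+1})$, where the $\xi_b$ are independent;
\item[(iv)] $\E\{X(t_1)\cdots X(t_k)\}=0$ for every odd $k<2r$ and all $t_1,\dots,t_k$.
\end{enumerate}
\end{lemma}

For $r=1$ one may think of a randomly spaced sawtooth. For larger $r$, the difficulty is to cancel the odd moments while respecting (i) everywhere. Joining independent blocks with $r$ jumps each could place $2r$ jumps near a block boundary.

Matching moments is a standard route to lower bounds for independent observations of a weak signal (Bandeira et al., 2020). In multi-target detection it has been applied by reduction to independent blocks (Balanov et al., 2025). The next lemma treats the dependence directly.

\begin{lemma}\label{kl}
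Let $2\le K\le n$ and $0<\gamma\le1$. Let $P_\pm$ be the law of the data, averaged over the process $X$ of Lemma \ref{process}, when $h(x)=\pm\gamma\sqrt{K/n}\,X(Kx^{(1)})$. Then
\[
\operatorname{KL}(P_+\|P_-)\le C_rK\gamma^{4r+2}.
\]
\end{lemma}

The two theorems immediately give the largest ensembles under which the coefficient can still be learned.

\begin{corollary}
Let $K=K_n$ lie in the range of the relevant theorem. Then $R_n(\G_K)\to0$ if and only if $K=o\{(n\log n)^{1/3}\}$, and $R_n(\G_{K,r})\to0$ if and only if $K=o\{n^{(2r+1)/(6r+2)}\}$.
\end{corollary}

For one tree the boundary is $n^{3/8}$. The usual size of a tree for fitting a univariate Lipschitz function is $K\asymp n^{1/3}$. At that size the separability bound does not tend to zero, whereas the optimal errors are $(\log n)^{-1/2}$ and $n^{-1/(12r+6)}$, respectively.

\section{Discussion}

The angle between the two function classes does not determine how well the interpretable part can be estimated. For $p=1$, the quantity $1-\theta_1^2$ has order $K^{-2}$ for $\G_K$ and for each $\G_{K,r}$, yet all their rates differ. What distinguishes the classes is how many jumps can lie close together. Our lower bounds use functions of one coordinate and apply to every estimator, including every choice of the two penalties.

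We have assumed a uniform design and known $K$ and $r$. We have not determined how the constants in Theorem \ref{main} grow with $r$, or whether a double penalty estimator with standard penalties attains either rate.

\appendix

\section{Proof of Lemmas}

\subsection{Proof of Lemma \ref{local}}

The retained observations form a Poisson process, which gives independence. Let $\nu$ be its intensity restricted to $x^{(1)}\in I$. Since $\E(y^2\mid x)\le2$, we have $\operatorname{Var}Z_I=\int a^2\,d\nu\le1$. Apply $\E\prod(1+f)=\exp(\int f\,d\nu)$ with $f=\ii ua$ and $f=u^2a^2$ to obtain the claims about $E_I$. On a clean interval, $\E(y\mid x^{(1)})$ equals $\beta_1x^{(1)}$ plus a constant, and integration gives \eqref{mu}.

\subsection{Proof of Lemma \ref{process}}

We first choose random jump sites. We then prescribe the cumulants of the jump sizes, one order at a time, and finally show that they belong to a probability law.

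\medskip\noindent\textbf{Step 1: sites.}
Call $[b,b+1)$ cell $b$, and call two adjacent cells a \emph{window}. Let $N_b$ be independent and uniform on $\{0,\dots,r\}$, and put $n_b'=\min(N_b,r-N_{b-1})$. Set $n_b=1$ if $b$ is even and $n'_{b-1}=n'_b=n'_{b+1}=0$, and $n_b=n_b'$ otherwise. Cell $b$ has $n_b$ \emph{sites}, labelled $(b,1),\dots,(b,n_b)$. Each site $\sigma$ has an independent uniform position $U_\sigma$ in its cell.

Every window has at most $r$ sites, and any four consecutive cells have at least one. Let $\sigma(b)$ be the first site, in label order, in cells $b,\dots,b+3$. If a finitely supported sequence of counts satisfies $m_b+m_{b+1}\le r$, then $n_b\ge m_b$ for all $b$ with positive probability: take $N_b=m_b$ on a large enough interval.

\medskip\noindent\textbf{Step 2: a formal generating function.}
For a test function $\Phi$, write $\phi_\sigma=\Phi(U_\sigma)$ and $\pi_{k,b}=\int_b^{b+1}\Phi^k$. We treat these as indeterminates of weights $1$ and $k$, with $\pi_{0,b}=1$. Expectation over positions replaces $\phi_\sigma^k$ by $\pi_{k,b}$ for each site $\sigma$ in cell $b$. Adding a constant to $\Phi$ corresponds to the derivation
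\[
D\phi_\sigma=1,\qquad D\pi_{k,b}=k\pi_{k-1,b},
\]
which commutes with expectation. Let $\deg_W$ denote the ordinary degree in the variables $\pi_{k,b}$ with $k\ge1$ and $b\in W$. A polynomial is \emph{$j$-sparse} if $\deg_W\le j$ for every window $W$. This property is preserved by $D$.

In Steps 2--4, $s$ is an indeterminate and the cells lie on a circle of even length $N$. All assertions are for sufficiently large $N$. Let $\tau$ be the shift by two cells. A \emph{local sum} is $\sum_{l=1}^{N/2}\tau^lF$, where $F$ is a polynomial in $s$ and the $\pi_{k,b}$ that does not depend on $N$.

Write $\sigma\sim\sigma'$ if the cells of the two sites are at distance between $2$ and $6$. Define
\begin{equation}\label{L}
L=s\sum_b(\pi_{1,b}-\phi_{\sigma(b)})+\sum_{\sigma\sim\sigma'}(\phi_\sigma-\phi_{\sigma'})^2+\text{corrections},\qquad M=\E e^L.
\end{equation}
Initially there are no corrections. Each one that we add is the sum of the even shifts of a term
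\begin{equation}\label{corr}
\alpha(s)\,1_A\prod_{l=1}^m(\phi_{\sigma_l}-\phi_{\sigma_0})^{k_l}.
\end{equation}
Here the polynomial $\alpha$ and the site labels do not depend on $N$, and $A$ is the event that these sites exist.

Let $M_k$ be the part of the formal series $M$ of weight $k$, and put $z=\sum_b\pi_{1,b}$. For any finite list of corrections:
\begin{enumerate}
\item[(M1)] $DM=0$, because $DL=0$.
\item[(M2)] $e^{-sz}M$ is $r$-sparse, because $L-sz$ involves only the $\phi_\sigma$ and a window has at most $r$ sites.
\item[(M3)] Each homogeneous part of $\log M$ is a local sum. Moreover, there is $\rho_0$, independent of $N$, with the following property. If all variables outside two sets of cells at distance greater than $\rho_0$ are set to zero, then $M$ is the product of its restrictions to the two sets.
\end{enumerate}
Property (M3) holds because distant terms of $L$ are independent, so their joint cumulants vanish.

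We need two tools.

\emph{(a) If $j\ge1$ and $F$ is a fixed $j$-sparse polynomial of weight $k-1$, then $F=D\tilde F$ for a $j$-sparse $\tilde F$ of weight $k$.} Choose a cell $c$ at distance at least two from all cells of $F$, and take
\[
\tilde F=\sum_{l\ge0}\frac{(-1)^l}{(l+1)!}\,\pi_{l+1,c}\,D^lF.
\]
The sum is finite, and its derivative telescopes to $F$.

\emph{(b) If $\Delta$ is an $r$-sparse local sum of weight $k\ge1$ with $D\Delta=0$, then finitely many corrections add $\Delta$ to $M_k$ and leave lower weights unchanged.} Write $\Delta=\sum_l\tau^l\Delta_0$ with $\Delta_0$ $r$-sparse, by choosing one monomial from each orbit. We may arrange that $D\Delta_0=0$. For $k=1$, take a multiple of $\pi_{1,0}-\pi_{1,1}$. For $k\ge2$, the coefficients of $D\Delta_0$ sum to zero along each orbit. Hence $D\Delta_0=F-\tau F$ for an $r$-sparse $F$, and we replace $\Delta_0$ by $\Delta_0-\tilde F+\tau\tilde F$.

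Now let $\sigma_0$ be the first label in a cell at distance at least two from all cells of $\Delta_0$. For each term $\alpha_0\prod_{l=1}^m\pi_{k_l,b_l}$ of $\Delta_0$, choose distinct labels $\sigma_l$ in the cells $b_l$, as low as possible. Sparsity and Step 1 give $P(A)>0$. Use \eqref{corr} with $\alpha=\alpha_0/P(A)$. The expectations of these terms add up to $\E\Delta_0(\Phi-\phi_{\sigma_0})$, which equals $\Delta_0$ because $D\Delta_0=0$. The terms have weight $k$, so (b) follows.

Both tools are linear in the coefficients. In particular, the corrections vanish at $s=0$ whenever $\Delta$ does.

\medskip\noindent\textbf{Step 3: a change of basis.}
The following device is suggested by the Pad\'e approximants of the exponential and by the knapsack pseudo-expectation of Grigoriev (2001). For a series $F=\sum_kF_k$, put
\[
F^\sharp(u)=\sum_{k=0}^{2r}F_k\frac{u^{2r-k}}{(2r-k)!}=\sum_{k=0}^{2r}e_k(u)H_k[F],
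\]
where
\[
e_{2j}=(u^2-s^2z^2)^{r-j},\qquad e_{2j-1}=u\,e_{2j}.
\]
This defines $H_k[F]$ uniquely. It equals $F_k/(2r-k)!$ plus a linear combination of the $(sz)^{2l}F_{k-2l}$, $l\ge1$. Call $F$ \emph{even} if its parts of odd weight vanish. For even $F$ and any window $W$,
\begin{equation}\label{equiv}
\deg_W(e^{-sz}F)_k\le r\ \text{ for all }k\le2r
\iff
\deg_WH_{2j}[F]\le j\ \text{ for all }j\le r.
\end{equation}
Indeed, the binomial theorem gives
\[
(e^{-sz}F)^\sharp(u)=F^\sharp(u-sz)=\sum_{j=0}^r(u^2-2suz)^{r-j}H_{2j}[F].
\]
A nonzero $j$th summand has $W$-degree $r-j+\deg_WH_{2j}[F]$. Its part of highest $W$-degree contains $u$ to the exact power $r-j$, so these parts cannot cancel. This proves \eqref{equiv}. The proof also applies after restriction to any set of cells containing $W$.

\medskip\noindent\textbf{Step 4: removing the odd terms.}
Write $H_k=H_k[M]$. By induction on $k\le2r-1$, we add corrections that vanish at $s=0$ and ensure that
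\begin{equation}\label{ind}
H_l=0\ \text{ for odd }l\le k,\qquad H_{2j}\text{ is $j$-sparse for }2j\le k.
\end{equation}
The case $k=0$ is trivial. Assume \eqref{ind} for $k-1$, so that $M_l=0$ for odd $l<k$. Let $F$ be the even polynomial of weight at most $2r$ with $F^\sharp=\sum_{l<k}e_lH_l$. Then
\begin{equation}\label{split}
M=F+(2r-k)!\,H_k+\text{terms of weight greater than }k.
\end{equation}
Multiply by $e^{-sz}$ and take the part of weight $k$. By (M2) and \eqref{equiv}, $H_k$ is $r$-sparse.

\emph{Odd $k$.} Here $(2r-k)!H_k=M_k=(\log M)_k$, since the lower odd parts vanish. By (M1) and (M3), tool (b) applies to $\Delta=-M_k$, and gives \eqref{ind}.

\emph{Even $k=2j$.} Let $\Gamma$ be the sum of the terms of $H_k$ that are not $j$-sparse. We first show that $\Gamma$ is a local sum. Take a monomial $\mathfrak m$ of $\Gamma$ and a window $W$ with $\deg_W\mathfrak m>j$. Suppose that $W$ and the cells of $\mathfrak m$ can be divided into a set $S'\supset W$ and a nonempty set $S''$ at distance greater than $\rho_0$. Set all other variables to zero, and denote the restrictions to $S'$ and $S''$ by one and two primes. Let $T$ be $M''$ truncated at weight $k$; it is even. By (M3) and \eqref{split},
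\[
M=F'T+(2r-k)!\,H_k'+\text{higher weights},
\qquad\text{so}\qquad H_k=H_k[F'T]+H_k'.
\]
In the product $(e^{-sz'}F')(e^{-sz''}T)$, the first factor has $W$-degree at most $r$ through weight $2r$, by \eqref{equiv}. The second has no variable in $W$. The other direction of \eqref{equiv} gives $\deg_WH_k[F'T]\le j$. Thus $\mathfrak m$ occurs in neither $H_k[F'T]$ nor $H_k'$, a contradiction.

The monomials of $\Gamma$ therefore have diameter bounded independently of $N$. The coefficient of each is determined by the restriction of $M$ to its own cells, so it does not depend on large $N$. Hence $\Gamma$ is a local sum.

Next, $Dz=N$. Taking the coefficient of $e_{2j}$ in $DM^\sharp=0$ gives
\[
DH_{2j}=2(r-j+1)s^2NzH_{2j-2},
\]
which is $j$-sparse by induction. So $D\Gamma=DH_k-D(H_k-\Gamma)$ is a $j$-sparse local sum. Tool (a), applied to orbit representatives, gives a $j$-sparse local sum $\Gamma_1$ with $D\Gamma_1=D\Gamma$. Apply (b) to $\Delta=(2r-k)!(\Gamma_1-\Gamma)$. The new $H_k$ is $H_k-\Gamma+\Gamma_1$, which is $j$-sparse.

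It remains to check the new corrections at $s=0$. There $M=\E\exp\{\sum_{\sigma\sim\sigma'}(\phi_\sigma-\phi_{\sigma'})^2\}$. This series is even. Also $M_{2j}$ is $j$-sparse, because each pair $\sigma\sim\sigma'$ has at most one site in a window. Thus $M_k$ in the odd case and $\Gamma$ in the even case vanish at $s=0$. This completes the induction, and we have $M_1=M_3=\dots=M_{2r-1}=0$.

\medskip\noindent\textbf{Step 5: realization.}
Use the same local terms \eqref{L} on the line. For a large even $\rho_1$, let $J_l$ consist of the cells $l\rho_1,\dots,(l+2)\rho_1-1$. Each pair term and each term \eqref{corr} has all its sites in one or two of the $J_l$. Share it equally among them, and let $P_l$ be the total assigned to $J_l$. Given the counts, $P_l$ is a polynomial of degree at most $2r$, without constant term, in the differences of the $\phi_\sigma$, $\sigma\in J_l$.

The graph $\sim$ on the sites of $J_l$ is connected. Consecutive sites are at most four cells apart. If they are fewer than two cells apart, they have a common neighbor in the four cells beginning two cells beyond them, on a side with enough room. Consequently, as $s\to0$, $P_l$ tends to a positive definite quadratic form in the differences from one fixed site.

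The moment vector of orders $1,\dots,2r$ of a nondegenerate normal law is interior to the convex hull of the moment vectors of point masses. Otherwise a nonzero nonnegative polynomial would have nonpositive mean. For small $s>0$ there is therefore a finitely supported random vector $(\zeta_{l,\sigma})_{\sigma\in J_l}$, with sum zero, whose cumulant generating function agrees with $P_l$ through degree $2r$. Only finitely many configurations occur up to translation, so one $s$ and one bound on the vectors serve for all. Given the counts, draw these vectors independently of each other and of the positions. Define
\[
X(t)=s\sum_b\Big\{\big|[b,b+1)\cap(-\infty,t]\big|-1(U_{\sigma(b)}\le t)\Big\}
+\sum_l\sum_{\sigma\in J_l}\zeta_{l,\sigma}1(U_\sigma\le t).
\]
The $b$th summand vanishes outside $[b,b+4)$, and the $l$th vanishes outside $J_l$. This gives (i) and (ii). The values of $X$ on a cell depend only on independent variables attached to cells within a bounded distance. Collecting those attached to $[(b-\frac12)\rho,(b+\frac12)\rho)$ into $\xi_b$, for large $\rho$, gives (iii).

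For smooth compactly supported $\Phi$, the moment generating series of $\int\Phi\,dX=-\int\Phi'X$ agrees with $M$ through weight $2r$, for large $N$. Its odd moments below $2r$ thus vanish. By boundedness and right-continuity, the same holds for $S=\sum_lc_lX(t_l)$ whenever $\sum_lc_l=0$. In particular $\E X(t)$ is constant, and we subtract this constant from $X$. For arbitrary $c_l$, apply the result to $S$ minus the average of $m$ distant, independent translates of $S$. Letting $m\to\infty$ gives $\E S^k=0$ for odd $k<2r$. Polarization gives (iv).

\subsection{Proof of Lemma \ref{kl}}

Put $d=2r+1$. Block $b\ge0$ consists of the observations with $Kx_i^{(1)}\in[b\rho,(b+1)\rho)$. There are at most $K$ blocks. Given $X$ and the design, the likelihood ratio of block $b$ against pure noise is
\[
\Lambda_b^\pm(\xi_b,\xi_{b+1})=\exp(\pm\gamma A_b-\gamma^2B_b/2),
\]
where
\[
A_b=\sqrt{K/n}\sum_i X(Kx_i^{(1)})y_i,\qquad B_b=(K/n)\sum_i X(Kx_i^{(1)})^2,
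\]
with sums over the block. Let $m_b$ be the size of the block, and let $T_b$ be the largest absolute partial sum of its responses, ordered by $x_i^{(1)}$. By (i) and (ii), $X$ has uniformly bounded variation on a block. Summation by parts gives, for every realization of $X$,
\[
|A_b|+B_b\le V_b:=C\big(1+Km_b/n+\sqrt{K/n}\,T_b\big).
\]
For each $t>0$ we have $\E e^{tV_b}\le C_t$, whether the responses follow $P_+$ or are pure noise. Indeed, the signal contributes at most $CKm_b/n$ to $V_b$, and L\'evy's maximal inequality bounds the expectation given the design by $C_t\exp(C_tKm_b/n)$. Finally, $m_b$ is binomial with mean at most $\rho n/K$, and $K\le n$.

Write $\E_\xi$ for integration over the $\xi$'s with the data fixed. The density of block $b$ given the design and the earlier blocks, relative to pure noise, is
\[
q_b^\pm=\frac{\E_\xi(\Lambda_0^\pm\cdots\Lambda_b^\pm)}{\E_\xi(\Lambda_0^\pm\cdots\Lambda_{b-1}^\pm)}\in[e^{-V_b},e^{V_b}].
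\]
Define $\tilde q_b^\pm$ in the same way with products starting at $b_0=\max(b-d,0)$, and put $V=V_{b_0}+\dots+V_b$.

We compare $q_b^\pm$ and $\tilde q_b^\pm$ by the usual forgetting argument for filters (Capp\'e et al., 2005). They are equal if $b\le d$. Otherwise both are averages of $\E_\xi(\Lambda_b^\pm\mid\xi_b)$, under the prior tilted by the product in the respective denominator. Under both tilted laws, $\xi_{b-d},\dots,\xi_b$ is a Markov chain with the same transition kernels. The density of the kernel at step $a$, relative to the prior, is proportional to
\[
\Lambda_a^\pm(\xi_a,\xi_{a+1})\,\E_\xi(\Lambda_{a+1}^\pm\cdots\Lambda_{b-1}^\pm\mid\xi_{a+1}).
\]
This kernel dominates $e^{-2\gamma V_a}$ times a probability measure free of $\xi_a$. It therefore contracts total variation by a factor at most $2\gamma V_a\le\gamma e^{V_a}$. Hence
\begin{equation}\label{forget}
|q_b^\pm-\tilde q_b^\pm|\le\gamma^de^V.
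\end{equation}

The numerator of $\tilde q_b^\pm$ has the form $f(\pm\gamma)$, where $f(\gamma)=\E_\xi\exp(\gamma A-\gamma^2B/2)$ and $|A|+B\le V$. The coefficient of $\gamma^k$ is the mean of a homogeneous polynomial of degree $k$ in values of $X$. By (iv), it vanishes for odd $k<d$. Taylor's theorem gives $|f(\gamma)-f(-\gamma)|\le C\gamma^de^{CV}$, and $e^{-V}\le f\le e^V$ on $[-1,1]$. The same holds for the denominator. With \eqref{forget}, we obtain $|q_b^+-q_b^-|\le C\gamma^de^{CV}$.

The chain rule and the inequality $\operatorname{KL}\le\chi^2$ now give
\[
\operatorname{KL}(P_+\|P_-)\le\sum_b\E\frac{(q_b^+-q_b^-)^2}{q_b^-}\le CK\gamma^{2d}.
\]
In the $b$th expectation, the design and earlier blocks follow $P_+$ and block $b$ is pure noise. The last step uses H\"older's inequality and the exponential moments of the $V_a$.

\section{Proof of Theorem \ref{free}}

\textbf{Upper bound.} Cut $[0,1]$ into $B=10K$ equal intervals, and put $\omega^2=(\log B)/2$. Let $\bar E(u)$ be the average of the $E_I(u)$, let $f_\mu(u)=e^{\ii u\mu}$, and use the norm $\|f\|^2=\omega^{-1}\int_0^\omega|f|^2$. At most $K$ intervals are not clean, so Lemma \ref{local} gives
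\[
\|\E\bar E-f_{\mu^*}\|\le1/5,\qquad \E\|\bar E-\E\bar E\|^2\le e^{\omega^2}/B=B^{-1/2}.
\]
If $B\ge6400$, then $\|\bar E-f_{\mu^*}\|\le1/5+1/4<1/2$ with probability at least $4/5$. Choose any $\hat\mu$ with $\|\bar E-f_{\hat\mu}\|<1/2$, if one exists. On that event, with $t=\omega(\hat\mu-\mu^*)$,
\[
1>\|f_{\hat\mu}-f_{\mu^*}\|^2=2-2\frac{\sin t}{t},
\]
so $|\hat\mu-\mu^*|<2/\omega$. If $B<6400$, the median of the $Z_I$ is within $\sqrt{5B}$ of $\mu^*$ with probability at least $4/5$, by Chebyshev's inequality for the clean intervals. Allowing for $n_0>n$ and using \eqref{mu} proves the bound.

\medskip\noindent\textbf{Lower bound.} We use Le Cam's method in the following form. Suppose two priors each give mass at least $19/20$ to the parameter set, have fixed values of $\beta_1$ differing by $\delta$, and induce data laws at total variation distance at most $1/10$. Then $R_n\ge\delta/2$. Otherwise an estimator would yield a test whose two errors sum to at most $2(1/4+1/20)<9/10$.

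For bounded $K$, compare $h=0$ with $h=cx^{(1)}/\sqrt n$. Assume now that $K$ exceeds a large absolute constant, and put
\[
B=\lfloor K/100\rfloor,\qquad \Omega^2=8\log K,\qquad \eta=\Omega^{-1}\sqrt{B/(2n)}.
\]
Fix a real even Schwartz function $\kappa$ whose Fourier transform equals one on $[-1,1]$. Its derivative has integral zero, so taking positive and negative parts gives $-\kappa'=c_0(\nu_0-\nu_1)$. Here $c_0>0$, and $\nu_0,\nu_1$ are probability densities with finite variance.

For $\lambda\in[0,1]$, define a prior independently on each of $B$ equal intervals of $x^{(1)}$. In the local coordinate $t\in[0,1)$, let
\[
h=\eta\Big\{\lambda t/c_0+\sum_{j=1}^J\alpha_j1(t\ge U_j)\Big\}.
\]
Here $J$ is Poisson with mean one, the $U_j$ are uniform, the $\alpha_j$ have density $(1-\lambda)\nu_0+\lambda\nu_1$, and all are independent. The slope is $\beta_1=\lambda\eta B/c_0$.

The total number of jumps is at most $B$ plus a Poisson variable with mean $B$, so it exceeds $K$ with probability at most $1/99$. Also $P(\|h\|_\infty>1)\le CB\eta^2\le C/\log K$, since $K^2\le n$. Thus the priors give the required mass to the parameter set. By Chebyshev's inequality, each interval contains at most $2n/B$ design points, except on an event of probability at most $B^2/n\le10^{-4}$.

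Fix such a design and one interval, with local coordinates $t_i$. Let $\mathbf h_\lambda$ be the random vector of values of $h$ there, and put $v_u=(1(t_i\ge u))_i$. Note that $\int_0^1v_u\,du=(t_i)_i$. For a measurable $T$ with $|T|\le1$, put
\[
\psi(\mathbf h)=\E T(\mathbf h+\epsilon),\qquad f_u(a)=\psi(\mathbf h_\lambda+a\eta v_u).
\]
Differentiating the drift and the compound Poisson series, and then integrating by parts, gives
\begin{align*}
\frac d{d\lambda}\E\psi(\mathbf h_\lambda)
&=\E\int_0^1\Big\{c_0^{-1}f_u'(0)+\int f_u\,(\nu_1-\nu_0)\Big\}du\\
&=c_0^{-1}\E\int_0^1\Big\{f_u'(0)-\int f_u'\,\kappa\Big\}du.
\end{align*}
Because $\eta\|v_u\|_2\le1/\Omega$, the function $f_u$ is the convolution of a function bounded by one with the $N(0,\Omega^2)$ density $\varphi_\Omega$. The last brace is therefore bounded in absolute value by $\|\varphi_\Omega'-\varphi_\Omega'*\kappa\|_{L_1}$. The Fourier transform of this difference is $\ii\xi e^{-\Omega^2\xi^2/2}\{1-\hat\kappa(\xi)\}$, which vanishes on $[-1,1]$. The inequality $\|f\|_{L_1}\le C(\|\hat f\|_{L_2}+\|\hat f'\|_{L_2})$ bounds the brace by $Ce^{-\Omega^2/4}=CK^{-2}$.

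Integrate over $\lambda$ and sum over the independent intervals. The data laws for $\lambda=0$ and $\lambda=1$ are at total variation distance at most $C/K+10^{-4}\le1/10$. Their slopes differ by $\eta B/c_0\asymp K^{3/2}/\sqrt{n\log K}$, as required.

\section{Proof of Theorem \ref{main}}

\textbf{Upper bound.} Each tree has at most one threshold in the interior of a group, so each group has at least $r+1$ clean intervals. The median $\tilde\mu$ lies between two clean values. By Chebyshev's inequality, $|\tilde\mu-\mu^*|\le1/\omega$ with probability at least $9/10$.

By Lemma \ref{local},
\[
Q(v):=\E\hat Q(v)=\frac1K\sum_b\prod_j\big(v-e^{\ii\omega\mu_{I_{bj}}}\big)=(v-v_0)^{r+1}Q_1(v),
\qquad v_0=e^{\ii\omega\mu^*},
\]
where $Q_1$ is monic of degree $r$. Each coefficient of $\hat Q$ has variance at most $C/K$. With probability at least $9/10$, therefore, $|\hat Q^{(k)}-Q^{(k)}|\le CK^{-1/2}$ on the unit circle for all $k\le r$.

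On these two events $\mu^*$ is a candidate in step 4, and $Q^{(k)}(v_0)=0$ for $k\le r$. Hence $\hat v=e^{\ii\omega\hat\mu}$ satisfies $|Q^{(k)}(\hat v)|\le CK^{-1/2}$ for $k\le r$. If $\hat v\ne v_0$, apply Leibniz's rule to $Q_1=Q\cdot(v-v_0)^{-r-1}$. Since $|\hat v-v_0|\le2$, this yields
\[
r!=|Q_1^{(r)}(\hat v)|\le CK^{-1/2}|\hat v-v_0|^{-(2r+1)}.
\]
As $\omega|\hat\mu-\mu^*|\le2$, we conclude that
\[
|\hat\mu-\mu^*|\le C|\hat v-v_0|\le CK^{-1/(4r+2)}.
\]
The total failure probability is at most $1/10+1/10+1/20=1/4$, and \eqref{mu} gives the stated rate.

\medskip\noindent\textbf{Lower bound.} Take $X$ from Lemma \ref{process}, and put $\gamma=cK^{-1/(4r+2)}$ for a small constant $c>0$. Let $\tilde X$ equal $X$ on $[1,K-1]$, and extend it to $[0,K]$ with slope $s$ and no further jumps. Consider the priors
\[
h_\pm(x)=\pm\gamma\sqrt{K/n}\,\tilde X(Kx^{(1)}).
\]
By (ii), $\|h_\pm\|_\infty\le1$ for small $c$. By (i), the jumps $t_1<t_2<\cdots$ of $\tilde X$ satisfy $t_{j+r}-t_j\ge1$, and they lie in $[1,K-1]$. Assigning them cyclically to $r$ trees shows that the step parts of $h_\pm$ belong to $\G_{K,r}$.

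Replacing $X$ by $\tilde X$ changes the vector of means by an amount whose expected squared norm is at most $C\gamma^2$. It thus changes each data law by at most $C\gamma$ in total variation. By Lemma \ref{kl} and Pinsker's inequality, the two data laws are at distance at most
\[
C\gamma+C\sqrt K\,\gamma^{2r+1}\le1/10
\]
for small $c$. Their slopes are $\pm s\gamma K^{3/2}/\sqrt n$. Le Cam's method gives
\[
R_n(\G_{K,r})\ge sc\,K^{(3r+1)/(2r+1)}/\sqrt n.
\]

\section*{References}
\begin{description}
\item Balanov, A., Kreymer, S. and Bendory, T. (2025). A note on the sample complexity of multi-target detection. arXiv:2501.11980.
\item Bandeira, A. S., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. \emph{Mathematical Statistics and Learning}, 2. arXiv:1702.08546.
\item Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B}, 68.
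\item Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.}, 38.
\item Capp\'e, O., Moulines, E. and Ryd\'en, T. (2005). \emph{Inference in Hidden Markov Models}. Springer.
\item Goulet Coulombe, P. (2026). LGB+: A macroeconomic forecasting road test. arXiv:2605.09740.
\item Grantham, M., Shi, X. and Clarke, B. (2026). Changepoint detection as model selection: A general framework. arXiv:2601.22481.
\item Grigoriev, D. (2001). Complexity of Positivstellensatz proofs for the knapsack. \emph{Computational Complexity}, 10.
\item Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46.
\item Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
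\item Pein, F. (2021). Change-point regression with a smooth additive disturbance. arXiv:2112.03878.
\item Tuo, R. (2019). Adjustments to computer models via projected kernel calibration. \emph{SIAM/ASA J. Uncertain. Quantif.}, 7. arXiv:1705.03422.
\item Wang, W. and Zhou, Y.-H. (2019). A double penalty model for interpretability. arXiv:1909.06263.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48.
\end{description}

\end{document}
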